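# The Exact Complexity of Inferring Clearing and Subword-Clearing Restarting Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černo proved that it is NP-hard to find a clearing restarting automaton with contexts of length $k$ and instructions of width at most $l\ge 4k+4$ that agrees with given positive and negative samples. We determine the complexity of this problem for every pair $(k,l)$, for both clearing and subword-clearing automata. It is polynomial for $l\le k+1$ and NP-hard for $l\ge k+2$. Below an explicit second threshold it belongs to NP. From that threshold on, it is complete for a class defined by auxiliary pushdown automata, and it is not in NP unless unsatisfiability of CNF formulas with $v$ variables can be certified in time $2^{O(\sqrt v)}$, up to a polynomial factor. When $k$ and $l$ are part of the input, the problem is $\Sigma_2^p$-complete. We also classify the membership problem.

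**Keywords:** grammatical inference, clearing restarting automata, subword-clearing restarting automata, consistency problem, computational complexity.

## 1. Introduction

A restarting automaton [9] checks a sentence by shortening it step by step. In the clearing restarting automata of Černo and Mráz [5], a step erases a factor after inspecting $k$ symbols on either side. In the subword-clearing variant [3], a part of the factor may be kept. Neither model has states or auxiliary symbols, which makes both attractive for grammatical inference.

Černo [3] showed that both models are identifiable in the limit. He also studied the *consistency problem*: does some automaton with instructions of width at most $l$ agree with given samples? For clearing automata he proved NP-completeness when $k=0$, $l\ge2$ or $k=1$, $l\ge8$, and NP-hardness when $k\ge2$, $l\ge4k+4$. He left open whether the problem is in NP for $k\ge2$, whether a given automaton can be checked against the samples in polynomial time, and whether hardness extends to subword-clearing automata. Later work on these models includes the thesis [4], the undecidability of $\lambda$-confluence [12], and a binary non-context-free language accepted with $k=2$ [17]. We know of no improvement of the bounds in [3].

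We classify the consistency and membership problems for both models and all $k,l$. The bound $4k+4$ drops to $k+2$, and every smaller width gives a polynomial problem. For clearing automata with $k\ge2$, a second change occurs at $l=2k+1$. There membership becomes complete for nondeterministic auxiliary pushdown automata with polynomial time and $O(\log^2n)$ space. Consistency becomes complete for the class obtained by placing an existential quantifier before the complement of this class. The same happens for subword-clearing automata at $l=\max(5,2k+1)$, even if $k=0$.

Several ingredients have earlier sources. Our upper bound adapts the logarithmic-depth argument of Dahlhaus and Warmuth [7] for a fixed growing context-sensitive grammar. We combine it with the state equation for acyclic Petri nets (see [13]). Our simulation uses signals travelling along the tape, as in [3, 5]. Sharing a work tape among finite automata goes back to Kozen [11], and was combined with a pushdown in [16]. Membership is known to be NP-complete when an arbitrary growing grammar is part of the input [2]. Ko and Tzeng [10] proved $\Sigma_2^p$-completeness of consistency for other concept classes with NP-complete membership.

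Section 2 recalls the models, and Section 3 states the problems and the results. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2. Theoretical Background

The empty word is $\lambda$. A *factor* of a word is contiguous, while a *subsequence* need not be. The sentinels $¢$ and $\$$ lie outside the alphabet $\Sigma$. Put $LC_0=RC_0=\{\lambda\}$, and for $k\ge1$ put
$$LC_k=\Sigma^k\cup ¢\Sigma^{\le k-1},\qquad RC_k=\Sigma^k\cup\Sigma^{\le k-1}\$ .$$

**Definition 2.1** ([3, 5])**.** A *$k$-subword-clearing restarting automaton* ($k$-scl-RA) is a pair $M=(\Sigma,I)$, where $I$ is a finite set of *instructions* $(x,z\to t,y)$. Here $x\in LC_k$, $y\in RC_k$, $z\in\Sigma^+$, and $t\ne z$ is a possibly empty factor of $z$. The instruction has *window* $xzy$ and *width* $|xzty|$. It allows the step $uzv\vdash utv$ whenever $¢u$ ends with $x$ and $v\$$ begins with $y$. The automaton accepts $w$ if $w\vdash^*\lambda$.

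An instruction with $t=\lambda$ is *clearing* and is written $(x,z,y)$. If all instructions are clearing, $M$ is a *$k$-clearing restarting automaton* ($k$-cl-RA).

We regard a step as deleting the letters of $z$ outside one occurrence of $t$. The following is immediate.

**Lemma 2.1.** *An instruction $(x,z\to t,y)$ of width at most $l$ deletes at most $l-|x|-|y|-2|t|$ letters. They lie within $l$ consecutive positions.*

When we prescribe the deletion of one letter from a given word, we mean the unique clearing instruction that performs it. Its width is at most $2k+1$, and at most $k+2$ if the letter is first or last.

Given $k$ and $l$, a *successor* of $u$ is a word obtainable from $u$ by any one subword-clearing instruction of width at most $l$. The successors can be listed in polynomial time. If $|u|>l$, then $\lambda$ is not among them.

## 3. General Setting

For $X\in\{\mathrm{cl},\mathrm{scl}\}$ we consider two problems.

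- $\mathrm{Mem}_X(k,l)$: given a $k$-$X$-RA of width at most $l$ and a word, is the word accepted?
- $\mathrm{Con}_X(k,l)$: given disjoint finite sets $S^+\ni\lambda$ and $S^-$, is there a $k$-$X$-RA of width at most $l$ that accepts every word of $S^+$ and no word of $S^-$?

As in [3], the alphabet is part of the input. This is necessary for hardness: otherwise there are finitely many automata, each with a polynomial membership test [7]. The word $\lambda$ is tacitly included in every set $S^+$ below.

**Definition 3.1.** Let $\mathcal A$ be the class of languages accepted in polynomial time by nondeterministic machines with a two-way input, an $O(\log^2n)$ work tape, and an additional pushdown. A language $L$ belongs to $\mathcal C=\exists\cdot\mathrm{co}\mathcal A$ if, for some $K\in\mathcal A$ and some polynomial $p$,
$$\alpha\in L\iff\exists\beta\in\{0,1\}^{p(|\alpha|)}:\ \langle\alpha,\beta\rangle\notin K .$$
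Here $\langle\alpha,\beta\rangle$ is a self-delimiting binary code of $\alpha$ followed by $\beta$.

The class $\mathcal A$ also arises from satisfiability at treewidth $O(\log^2 n)$ [1]. Cook [6] proved that a nondeterministic auxiliary pushdown automaton with work space $S\ge\log n$ can be simulated in deterministic time $2^{O(S)}$. Moreover, computation tables can be checked in logarithmic space. Hence
$$\mathcal A\subseteq\mathrm{NP}\cap\mathrm{DTIME}(n^{O(\log n)}),\qquad \mathrm{NP}\subseteq\mathcal C\subseteq\Sigma_2^p\cap\mathrm{NTIME}(n^{O(\log n)}).$$

Define the thresholds
$$\theta_{\mathrm{cl}}(k)=\begin{cases}\infty&k\le1,\\2k+1&k\ge2,\end{cases}\qquad\theta_{\mathrm{scl}}(k)=\max(5,2k+1).$$
Completeness refers to polynomial-time many-one reductions unless stated otherwise.

**Theorem 3.1.** *Fix $X$, $k\ge0$ and $l\ge1$. The problem $\mathrm{Con}_X(k,l)$ is*

1. *in* P *if $l\le k+1$;*
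2. NP*-complete if $k+2\le l<\theta_X(k)$;*
3. *$\mathcal C$-complete if $l\ge\theta_X(k)$.*

**Theorem 3.2.** *The problem $\mathrm{Mem}_X(k,l)$ is in* P *if $l<\theta_X(k)$. Otherwise it is $\mathcal A$-complete under logarithmic-space reductions.*

**Theorem 3.3.** *If $k$ and $l$ are given in unary as part of the input, then for both models membership is* NP*-complete and consistency is $\Sigma_2^p$-complete. This remains true under the restriction $l=2k+1$.*

The first two theorems have the following consequence for the questions in [3].

**Corollary 3.1.** *Let $l\ge\theta_X(k)$.*

1. *$\mathrm{Mem}_X(k,l)\in\mathrm P$ if and only if $\mathcal A\subseteq\mathrm P$. In that case satisfiability of a CNF formula $\psi$ with $v$ variables is decidable in time $2^{O(\sqrt v)}|\psi|^{O(1)}$.*
2. *$\mathrm{Con}_X(k,l)\in\mathrm{NP}$ if and only if $\mathrm{co}\mathcal A\subseteq\mathrm{NP}$. In that case unsatisfiability can be recognized nondeterministically within the same time.*

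*Proof.* We have $\mathrm{co}\mathcal A\subseteq\mathcal C$, and $\mathrm{co}\mathcal A\subseteq\mathrm{NP}$ implies $\mathcal C=\mathrm{NP}$. So both equivalences follow from completeness. Satisfiable formulas padded to length at least $2^{\sqrt v}$ form a language in $\mathcal A$, since an assignment fits on the work tape. This gives the time bounds. □

In particular, a polynomial membership test would refute the Satisfiability Hypothesis of Stearns and Hunt [14].

## 4. Positive Results

**Lemma 4.1.** *If $l\le k+1$, then $\mathrm{Con}_X(k,l)\in\mathrm P$.*

*Proof.* For $k\ge1$, every window contains both sentinels, so only words of length at most $l-2$ can be rewritten. Every nonempty positive sample must therefore be this short. If so, the instructions $(¢,w,\$)$ for $w\in S^+\setminus\{\lambda\}$ are consistent.

For $k=0$, each instruction erases a single letter unconditionally. A consistent automaton exists exactly when every negative sample has a letter that occurs in no positive sample. □

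**Lemma 4.2.** *If $l<\theta_X(k)$, then $\mathrm{Mem}_X(k,l)\in\mathrm P$.*

*Proof.* If $k\ge2$, then $l\le2k$ and every window contains a sentinel. By induction, every word reachable from $w$ has the form $\alpha f\beta$, where $f$ is a factor of $w$ and $|\alpha|,|\beta|\le l$. We can search through these polynomially many words.

If $k=1$, all instructions are clearing, since any other instruction has width at least 5. A 1-cl-RA can be converted into an equivalent context-free grammar in polynomial time ([5]; see [3, Section 3]).

If $k=0$, all instructions have $|t|\le1$. For $t\in\Sigma\cup\{\lambda\}$ take a nonterminal $N_t$ with productions $N_t\to t\mid N_\lambda N_t\mid N_tN_\lambda$. For each instruction $(\lambda,a_1\cdots a_r\to t,\lambda)$ add $N_t\to N_{a_1}\cdots N_{a_r}$. Then $N_t$ generates exactly the words reducible to $t$, so context-free parsing applies. □

**Lemma 4.3.** *For all fixed $k,l$, we have $\mathrm{Mem}_X(k,l)\in\mathcal A$.*

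*Proof.* Number the positions of $¢w\$$ by $0,\dots,n+1$. If $k=0$, enlarge each window by one arbitrary symbol on either side. A step then replaces consecutive surviving positions $p_0<\dots<p_r$ by a subsequence $q_0<\dots<q_s$, where $q_0=p_0$, $q_s=p_r$ and $1\le s<r\le l+1$. Call such a pair of sequences *legal* if the symbols at these positions match an instruction with this effect.

A *link* is a triple $(p,q,\tau)$ with positions $p<q$ and a *time* $0\le\tau\le n$. The links $(p,p+1,0)$ are *initial*, and the links $(0,n+1,\tau)$ are *final*. We work with formal integer combinations of links, and $\|\cdot\|$ is the sum of the absolute values of the coefficients. A *move* is a combination
$$\sum_{i=1}^s(q_{i-1},q_i,\tau)-\sum_{i=1}^r(p_{i-1},p_i,\tau_i)$$
given by a legal pair and times $\tau_1,\dots,\tau_r<\tau$. A *chain* for a tape content is a sum of one link for each pair of neighbouring surviving positions.

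*Claim 1. If a final link is a sum of initial links and moves, with repetitions allowed, then $w$ is accepted.*

Map $(p,q,\tau)$ to the indicator vector of $\{p,\dots,q-1\}$. Moves map to zero, so each initial link occurs exactly once. Start with the sum of the initial links and add the moves in order of their times $\tau$.

We show that the current sum is always a chain for a word reachable from $w$. The next move subtracts links of time less than $\tau$, and no remaining move adds such a link. The total is nonnegative, so these links occur in the current chain. Thus $p_0,\dots,p_r$ are consecutive survivors, and the move is a step of the automaton. The last chain represents $\lambda$.

*Claim 2. If $w$ is accepted, there is such a sum with at most $2n+1$ terms that can be bracketed so that every subexpression has norm $O(\log n)$.*

Follow an accepting computation, giving its $\tau$-th step time $\tau$. Let $e_1,\dots,e_N$ be the current chain, from left to right. We maintain bracketed sums $\sigma_1,\dots,\sigma_N$, possibly empty, which together use each initial link and each past move once. We also maintain combinations $\Delta_0,\dots,\Delta_N$ with $\Delta_0=\Delta_N=0$, and integers $h_1,\dots,h_{N-1}\ge0$, such that
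$$\sigma_i=e_i+\Delta_i-\Delta_{i-1},\qquad\|\Delta_i\|\le2lh_i,\qquad\sum_{i=1}^{N-1}(1+1/l)^{h_i}\le n.\tag{1}$$
Initially $\sigma_i=e_i$, and all $\Delta_i$ and $h_i$ are zero.

Suppose that a move $\mu$ replaces $e_{a+1},\dots,e_{a+r}$ by $f_1,\dots,f_s$. Discard $\Delta_i$ and $h_i$ for $a<i<a+r$ after the following update. If $s=1$, assign to $f_1$ the sum $\sigma_{a+1}+\dots+\sigma_{a+r}+\mu$. Then (1) is preserved.

If $s\ge2$, choose $j$ with $a<j<a+r$ and $h_j$ minimal. Assign $\sigma_{a+1}+\dots+\sigma_j+\mu$ to $f_1$, assign $\sigma_{j+1}+\dots+\sigma_{a+r}$ to $f_s$, and assign empty sums to the other $f_i$. Between $f_i$ and $f_{i+1}$ place the integer $h_j+1$ and the combination
$$\Delta_j+(f_{i+1}+\dots+f_s)-(e_{j+1}+\dots+e_{a+r}).$$
The first condition in (1) follows by telescoping. The second holds because at most $2l$ links were added or subtracted. The third holds because
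$$(s-1)(1+1/l)\le(r-2)(1+1/l)\le r-1 .$$

By (1), every $h_i$ and every $\|\sigma_i\|$ is $O(\log n)$ at all times. Each new subexpression is a sum of at most $l+1$ of the $\sigma_i$ and at most one move. At the end $N=1$, and $\sigma_1$ equals a final link. This proves Claim 2.

The machine guesses a bracketed sum in postfix order and keeps intermediate values on its pushdown. It enforces the bounds of Claim 2 and accepts if the result is a final link. Each value occupies $O(\log^2n)$ bits, so additions fit on the work tape. Legality is checked against the input. □

**Corollary 4.1.** *All upper bounds in Theorems 3.1–3.3 hold.*

*Proof.* From a consistent automaton, keep only the instructions used in one accepting computation for each positive sample. The resulting automaton is consistent. Together with these computations it forms a certificate of polynomial size, checkable in logarithmic space.

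It remains to test that no negative sample is accepted. This test is in P under the hypothesis of Lemma 4.2, and in $\mathrm{co}\mathcal A$ for all fixed $k,l$. For variable $k,l$ it is in coNP: every step shortens the word, so membership is in NP. □

## 5. Negative Results

Let $|u|>l$, and let $u_0,u_1$ be successors of $u$. To *add the choice* $(u;u_0,u_1)$ means to put $u$ into $S^+$ and all its other successors into $S^-$. Every consistent automaton then has $u\vdash u_0$ or $u\vdash u_1$.

We begin with the first threshold.

**Theorem 5.1.** *If $l\ge k+2$, then $\mathrm{Con}_X(k,l)$ is* NP*-hard.*

*Proof.* For $k=0$, $l=2$, the two models coincide and the statement is [3, Theorem 5.1]. In the other cases we follow Gold [8] in starting from a CNF formula in which each clause is entirely positive or entirely negative. Satisfiability remains NP-hard: replace $\neg a$ by a new variable $a'$, and add $(a\vee a')\wedge(\neg a\vee\neg a')$.

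We attach an instruction to every occurrence of a literal. Its presence will mean that the occurrence is false. The samples will force every consistent automaton

- to omit the instruction of some occurrence in each clause, and
- to contain at least one of the instructions of any two complementary occurrences.

The occurrences with omitted instructions can then all be made true, which satisfies the formula. Conversely, from a satisfying assignment we build a consistent clearing automaton.

*Case $k=0$, $l\ge3$.* Give each occurrence a word $z$ of $l$ new letters and the instruction $(\lambda,z,\lambda)$. For each clause, the concatenation of its words is a negative sample. For complementary occurrences with words $z,z'$, add the choice
$$(Pzz'Q;\ Pz'Q,\ PzQ),$$
where $P=p_l\cdots p_1$ and $Q$ each consist of $l$ new letters. By Lemma 2.1, these samples force both requirements.

Given a satisfying assignment, take the instructions of the false occurrences. In each choice exactly one occurrence is false. By symmetry, let it be that of $z$. Cut $z'Q$ into two-letter words $C_1,\dots,C_l$ and add the instructions $(\lambda,p_iC_i,\lambda)$.

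The positive samples are accepted. The clause samples are rejected, since the word of a true occurrence cannot be touched in them. The only instructions over the letters of $Pzz'Q$ delete $z$ or some $p_iC_i$, and these blocks partition the letters. An accepted successor must therefore lack a union of blocks. Each $p_iC_i$ spans more than $l$ positions, so the successor is $Pz'Q$.

*Case $k\ge1$.* Put $h=l-k-1$. For a positive clause $C$ with $c$ literals, take a word $w_C=z_1\cdots z_ce_C$ of new letters, where $|z_j|=h$ and $|e_C|=k+1$. The $j$-th occurrence receives the word $s=z_jy$ and the instruction $(¢,z_j,y)$, where $y$ consists of the next $k$ letters of $w_C$. Note that the last letter of $w_C$ lies in no such word $s$.

Negative clauses are treated in mirror image. Their occurrences have words $s'=x'z'$ and instructions $(x',z',\$)$. For every clause put $w_C$ into $S^-$ and $e_C$ into $S^+$. This forces the first requirement.

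For complementary occurrences with words $s=zy$ and $s'=x'z'$, take a word $R$ of $l$ new letters and add the choice
$$(sRs';\ yRs',\ sRx').$$
A window in $u=sRs'$ cannot contain both sentinels, so its contexts have total length at least $k+1$. By Lemma 2.1, a step from $u$ deletes at most $h$ letters. Moreover, $z$ or $z'$ can be deleted only by the instruction of its occurrence. This forces the second requirement.

Given a satisfying assignment, take the instructions of the false occurrences. The *left sweep* of a word is the set of instructions that erase it by repeatedly deleting its first letter. The *right sweep* is symmetric. Add the left sweep of $e_C$ for positive $C$, and its right sweep for negative $C$. For each choice add the left sweep of $yRs'$ if the positive occurrence is false, and the right sweep of $sRx'$ otherwise. All positive samples are now accepted.

Consider $z_j\cdots z_ce_C$ for a positive clause. Its last letter occurs in no right sweep. Every window in a left sweep of a word $yRs'$ has a letter of $R$ or $s'$. So only the instruction of the $j$-th occurrence can apply. The computation on $w_C$ therefore stops at the first true occurrence. Negative clauses are symmetric.

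Finally, let $v$ be an accepted successor of $u=sRs'$. Two adjacent letters of $v$ appear together in a window when the first of them is deleted. By construction, letters of $u$ that are adjacent in a window are adjacent in $u$. Thus $v$ is obtained by removing at most $h$ letters at one end of $u$, by symmetry the left end.

If $v\ne yRs'$, then $v$ begins with a non-initial letter $a$ of $z$. Deleting it requires a window beginning with $¢a$. Such windows occur only in left sweeps of other choices, and contain a letter of their words $R$. That letter does not occur in $v$. Hence $v=yRs'$, and all negative samples are rejected. □

For the rest of this section assume $l\ge\theta_X(k)$, and put
$$\kappa=\max(k,2),\qquad m=l-2\kappa\ge1 .$$
We first simulate a machine by instructions that delete $m$ letters at a time. We then show that samples can force such deletions.

**Definition 5.1.** A *scheme* consists of a word $W$ without repeated letters, a subsequence $W'$, and instruction sets $I_*$ and $I_{i,b}$ for $1\le i\le n$, $b\in\{0,1\}$, subject to two conditions.

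1. $W'$ contains the first $\kappa$ and the last $\kappa$ letters of $W$. If $k=0$, then $|W'|=4$.
2. Every instruction has width at most $l$, and its window is a subsequence of $W$. It deletes exactly $m$ consecutive letters of its window, none of them in $W'$, and keeps at least one letter of the window.

For $\beta\in\{0,1\}^n$ put $I_\beta=I_*\cup\bigcup_iI_{i,\beta_i}$. We say that $\beta$ *succeeds* if $I_\beta$ reduces $W$ to $W'$.

For $k\ge2$, Lemma 2.1 shows that these instructions are clearing and have windows of length exactly $l$.

**Lemma 5.1.** *Let $\#$ be a new letter. There is a set $J_\#$ of clearing instructions of width at most $l$, each with $\#$ in its window, that accepts $\#W'$ and has the following property: $I_\beta\cup J_\#$ accepts $\#W$ if and only if $\beta$ succeeds.*

*Proof.* For $k=0$ take $(\lambda,\#W',\lambda)$. It applies exactly when $W$ has been reduced to $W'$.

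For $k\ge1$ take the instructions that erase $\#W'$ by repeatedly deleting the letter after $\#$, and finally $\#$ itself. If $\beta$ succeeds, then $\#W$ is accepted. Conversely, omit the $J_\#$-steps from an accepting computation on $\#W$. This only restores letters to the left of the windows of the later $I_\beta$-steps. These steps remain applicable and delete exactly the letters outside $W'$. □

**Lemma 5.2.** *Fix $k,l$ and a binary language $K\in\mathcal A$. From $1^n$ one can construct in logarithmic space a scheme in which $\beta\in\{0,1\}^n$ succeeds if and only if $\beta\in K$.*

*Proof.* By inserting dummy operations, we may assume that each transition of the machine for $K$ pushes or pops exactly one symbol, and that the pushdown is inspected only by popping. We may also assume that it starts with an empty pushdown, and accepts with an empty pushdown after exactly $T=n^{O(1)}$ steps.

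A *record* consists of a transition, including the symbols it reads, and the positions of the input and work heads. There are polynomially many records. We use finite automata $B_1,\dots,B_d$ over the records. The automaton $B_1$ checks the control states, from the initial to an accepting one, as well as the head positions and the reading of end markers. Divide the work tape into blocks of $\lceil\log n\rceil$ squares. Each further automaton stores one block and checks the symbols read there. Thus $d=O(\log n)$, and each automaton has polynomially many states.

Now $\beta\in K$ if and only if some sequence $\delta_1\cdots\delta_T$ of records satisfies the following conditions:

- **(a)** every $B_j$ accepts it;
- **(b)** it can be emptied by cancelling adjacent pairs consisting of a push and a pop of the same symbol;
- **(c)** every record at an input position $i\in\{1,\dots,n\}$ reads $\beta_i$.

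Name the records, and the states of each $B_j$, by numbers below $N=n^{O(1)}$.

*The word.* Let $U_0$ be a sequence of $mT$ *cells*, divided into $T$ *groups* of $m$ consecutive cells. These groups have *level* 0 and indices $1,\dots,T$. Obtain $U_j$ from $U_{j-1}$ by inserting a group of $m$ new cells before every cell, and one more group at the end. The new groups have level $j$. The first cell of a group is its *head*. We have
$$|U_d|+1=(m+1)^d(mT+1)=n^{O(1)} .$$

Replace each cell $c$ of $U_d$ by $m$ *left guards*, then the *candidates* $(c,0),\dots,(c,m(N-1))$, then $m$ *right guards*. All these letters are distinct. The *value* of $(c,i)$ is $\lfloor i/m\rfloor$. To obtain $W$, add a word $F$ in front and a word $G$ at the end, each of $\kappa$ new letters. Put $W'=FG$. A *copy* of a group consists of one candidate for each of its cells, in order. Its value is that of its first letter.

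*The rules.* We permit the following deletions.

1. Delete $m$ candidates of a cell if another candidate of that cell precedes them, or if one follows them.
2. Delete the left guards of $c$ if they are followed by a candidate of $c$ and then by a letter that is not a candidate of $c$. The mirror rule applies to right guards.
3. Let $g$ be a group of level $j\ge1$, followed in $U_j$ by a cell $c$ and then by the head $c'$ of the next group of level $j$. Delete a copy of $g$ of value $p$ if it is followed by candidates of $c$ and $c'$ whose values $a,p'$ satisfy the following. If $c$ is the head of a group of level 0, then $(p,a,p')$ is a transition of $B_j$; otherwise $p'=p$. For the first group of level $j$, require also that $p$ be initial. A copy of the last group of level $j$ may be deleted if its value is an accepting state and the first letter of $G$ follows.
4. Delete a copy of the level-0 group $\tau$ whose value is a push record if it is followed by a candidate of the head of a level-0 group $\tau'$, where $\tau'-\tau$ is odd and the value of that candidate pops the same symbol.
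5. Delete a copy of the level-0 group $\tau'$ whose value is a pop record if it is preceded by a candidate of the last cell of a level-0 group $\tau$, where $\tau'-\tau$ is even. The last letter of $F$ serves for $\tau=0$.

Each rule deletes $m$ letters and inspects at most two further letters, all on one side. For $k\ge2$, implement it by all instructions $(x,z,y)$ whose window is a subsequence of $W$ in which the rule permits deleting $z$. For $k\le1$, use in the same way $(x,zt\to t,y)$ or $(x,tz\to t,y)$, according to the side inspected, with $|t|=2-k$. The width is always $l$.

An instruction for rule 4 or 5 goes into $I_{i,b}$ if the deleted record reads bit $b$ at input position $i$. All other instructions go into $I_*$. Number the cells of $U_d$ from 1. Then $U_j$ consists of the multiples of $(m+1)^{d-j}$. The construction therefore needs only arithmetic on numbers of $O(\log n)$ bits.

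($\Leftarrow$) Let $\beta\in K$. Take a sequence satisfying (a)–(c) and accepting runs of the $B_j$. Rule 1 can leave any candidate $(c,mi)$ alone in its cell. Use it to leave one candidate in every cell, so that the heads of level 0 carry the records and the heads of level $j$ carry the run of $B_j$, with states repeated as rule 3 demands. Remove the guards by rule 2. Erase levels $d,\dots,1$ by rule 3, each from left to right. Finally cancel matching pairs, using rule 4 and then rule 5 for each pair.

($\Rightarrow$) Suppose that $\beta$ succeeds. A cell can lose guards only when it has exactly one candidate left. Call this its *chosen* candidate. Rule 1 cannot delete it. Every cell involved in an application of rules 3–5 has lost its guards on at least one side, so these rules see only chosen candidates. Each group is eventually deleted by one of these rules. Hence the chosen values at level $j$ form an accepting run of $B_j$ on the chosen records at level 0. This gives (a), and the definition of $I_\beta$ gives (c).

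For (b), call a remaining group of level 0 *marked* if its index has the same parity as that of the preceding remaining group, or as 0 if there is none. Initially no group is marked. We show inductively that only pop records are marked. Rule 4 deletes a push, which is unmarked, and marks the following unmarked matching pop. Rule 5 deletes a marked group and changes the status of no other group. Thus the sequence of unmarked records changes only by the cancellations allowed in (b), and it ends empty. □

Next we force the instructions of a scheme by samples. A *pattern* of an instruction is a subsequence $s=xzy$ of $W$, with $|x|=|y|=\kappa$ and $|z|=m$, from which the instruction can delete $z$. In a computation starting from $W$, every application of an instruction takes place inside one of its patterns. An instruction has at most one pattern if $k\ge2$, and at most $|W|^4$ otherwise.

For patterns $s=xzy$ and $s'=x'z'y'$, which may share letters, take words of new letters
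$$P=p_{3l}\cdots p_1,\qquad R=r_1\cdots r_{l+1},\qquad Q=q_1\cdots q_{3l},$$
and put
$$u=PsRs'Q,\qquad u_0=PxyRs'Q,\qquad u_1=PsRx'y'Q.\tag{2}$$

**Lemma 5.3.** *There is a set $J$ of instructions of width at most $l$, clearing if $k\ge2$, with the following properties.*

1. *Every window contains a letter of $PRQ$.*
2. *$J$ accepts $u_0$.*
3. *For every $\beta$, the only successor of $u$ accepted by $I_\beta\cup J$ is $u_0$.*

*By symmetry, there is also such a set for $u_1$.*

*Proof.* In both cases below, the first two properties are clear from the construction. For the third, let $v$ be an accepted successor of $u$, and let $D\ne\emptyset$ be the set of positions of $u$ deleted to obtain it. We show that $D$ is the set of positions of $z$.

*Case $k\ge1$.* Put $\rho=r_{l+1}$. Put $\pi=p_1$ if $k\ge2$, and $\pi=p_2$ if $k=1$. Let $J$ consist of the instructions of the following computation on $u_0$.

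- **(i)** If $k=1$, apply $(\pi,p_1x,y_1)$, where $y_1$ is the first letter of $y$.
- **(ii)** Repeatedly delete the letter after $\pi$, until $\rho$ follows $\pi$.
- **(iii)** Repeatedly delete the letter after $\rho$, until $\rho$ is last.
- **(iv)** Repeatedly delete the last letter.

There is one exception. For $k=1$, delete $r_l$ by $(\pi,r_l\rho\to\rho,a)$, where $a$ is the first letter of $s'$. This instruction and the one in (i) have width 5.

The word $v$ contains one of $r_1,\dots,r_l$, because $|D|\le l-2$. For $i\le l$, the only instruction deleting $r_i$ has $\pi$ and $r_{i+1}$ in its window. So $v$ contains $\pi$, $r_l$ and $\rho$. When $r_l$ is deleted, the first letter of $s'$ follows $\rho$. The letter $\rho$ can be deleted only between $\pi$ and $\$$, and $\pi$ only after that. Thus the remains of $s$ and $s'$ stay separated throughout.

A letter directly after $\pi$ or $\rho$ cannot be deleted by $I_\beta$, whose left contexts consist of letters of $W$. An instruction from (i)–(iii) that deletes such a letter checks that the next letter of $u_0$ is present, and that letter takes its place. By induction, $v$ contains all of $s'Q$. It also contains all letters to the left of $\pi$, since each instruction in (iv) checks its left neighbour.

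Suppose that the letter following $\pi$ in $u$ belongs to $D$. It is far from both sentinels, so $|D|\le l-2k$.

- If $k\ge2$, fewer than $l$ letters of $s$ remain, so $I_\beta$ cannot act between $\pi$ and $\rho$. The set $J$ deletes no letter of $z$ there. Hence $D$ also contains $z$, and $|D|>m=l-2k$.
- If $k=1$, the letter following $\pi$ in $v$ must be deleted in (ii), so it belongs to $yR$. Hence $D$ contains $p_1xz$, and $|D|\ge m+3>l-2$.

Both conclusions are impossible. The induction above therefore applies at $\pi$ as well. All letters of $u_0$ between $\pi$ and $\rho$ occur in $v$ and are deleted by $J$. So $D$ lies within $z$. The fewer than $m$ remaining letters of $z$ must be deleted by $I_\beta$, $m$ at a time, so there are none.

*Case $k=0$.* Here $l\ge5$. Cut $Rs'Q$ into consecutive pieces $C_2,\dots,C_{3l}$ as follows:

- the single letters $r_1,\dots,r_l$;
- $r_{l+1}$ together with the first $l-2$ letters of $s'$;
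- the last two letters of $s'$ together with $q_1$;
- $2l-3$ pieces of length 1 or 2, covering the other $3l-1$ letters of $Q$.

Let $J$ consist of $(\lambda,p_1xy,\lambda)$ and the instructions $(\lambda,p_iC_i,\lambda)$.

Each $p_iC_i$ contains two new letters at distance more than $l$ in $u$. At least one of them occurs in $v$, so every instruction $(\lambda,p_iC_i,\lambda)$ is used. They must be used in the order $i=2,3,\dots$. The first deletes $p_2r_1$, so nothing of $p_1s$ remains at that time. All pieces therefore come from $Rs'Q$, and $D$ lies within $p_1s$.

Since $|p_1s|=l+1$, some part of $p_1s$ occurs in $v$. An instruction of $I_\beta$ keeps a letter of its window, so the last step on this part deletes $p_1xy$. Thus $D$ lies within $z$. As before, the rest of $z$ is deleted $m$ letters at a time, and so is empty. □

**Lemma 5.4.** *From a scheme one can construct, in time polynomial in its size and in $l$, samples that admit a consistent $k$-$X$-RA of width at most $l$ if and only if some $\beta$ does not succeed.*

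*Proof.* Put $\#W'$ into $S^+$ and $\#W$ into $S^-$. Add the choice $(u;u_0,u_1)$ from (2), each time with new words $P,R,Q$, for the following pairs:

- $(s,s)$, for every pattern $s$ of an instruction in $I_*$;
- $(s,s')$, for every $i$ and all patterns $s$ of $I_{i,0}$ and $s'$ of $I_{i,1}$.

($\Rightarrow$) Let $M$ be consistent. Suppose that $u\vdash u_0$ by an instruction of $M$ with right-hand side $t$. All new letters are kept and $s$ has no repeated letters, so the deleted positions are those of $z$. Lemma 2.1 gives $2k+m+2|t|\le l$, that is, $k+|t|\le\kappa$. The window therefore lies inside $s$. So $M$ *realizes* $s$: it can delete $z$ wherever $s$ occurs. Likewise, $u\vdash u_1$ implies that $M$ realizes $s'$.

It follows that $M$ realizes all patterns of $I_*$. For each $i$ there is also a bit $\beta_i$ such that $M$ realizes all patterns of $I_{i,\beta_i}$, since otherwise one of the choices would be violated. If this $\beta$ succeeded, then $M$ would have $\#W\vdash^*\#W'\vdash^*\lambda$, contrary to consistency.

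($\Leftarrow$) Suppose that $\beta$ does not succeed. Start with $I_\beta\cup J_\#$. In each choice, $I_\beta$ reduces $u$ to $u_0$ or to $u_1$. Select one such word and add its set $J$ from Lemma 5.3. All positive samples are accepted.

Each added set needs a new letter of its own choice, and $J_\#$ needs $\#$. So none of these sets acts on the samples belonging to another. Lemmas 5.1 and 5.3 now show that all negative samples are rejected. If $X=\mathrm{cl}$, then $k\ge2$ and all the instructions are clearing. □

*Proof of Theorems 3.1 and 3.2.* Corollary 4.1 gives the upper bounds, and Theorem 5.1 gives NP-hardness. Let $l\ge\theta_X(k)$. By Lemmas 5.1 and 5.2, the map $\beta\mapsto(I_\beta\cup J_\#,\#W)$ reduces any binary language in $\mathcal A$ to $\mathrm{Mem}_X(k,l)$ in logarithmic space.

Now let $L\in\mathcal C$, with $K$ and $p$ as in Definition 3.1. Given $\alpha$, apply Lemma 5.2 to $K$ and the length of $\langle\alpha,\beta\rangle$. For every position $i$ whose bit $b$ is fixed by $\alpha$, merge $I_{i,b}$ into $I_*$ and discard $I_{i,1-b}$. In the resulting scheme, some $\beta$ fails to succeed exactly when $\alpha\in L$. Lemma 5.4 completes the reduction. □

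*Proof of Theorem 3.3.* The upper bounds are in Corollary 4.1. Let $\psi$ be a CNF formula with variables $a_1,\dots,a_v$ and $c$ clauses, and let $n\le v$. It is $\Sigma_2^p$-complete to decide whether some assignment $\beta$ to $a_1,\dots,a_n$ has no satisfying extension [15]. We construct a scheme in which $\beta$ succeeds exactly when it has such an extension. Lemma 5.4 then gives the result for consistency, and Lemma 5.1 with $n=0$ gives it for membership.

Put $k=6v+3$ and $l=2k+1$, so that $m=1$. Let
$$W=E_0Z_1E_1\cdots Z_cE_c,\qquad W'=E_0E_1\cdots E_c .$$
The word $Z_j$ consists of a letter $d_j$ and the $2v$ letters $(j,i,b)$, for $1\le i\le v$ and $b\in\{0,1\}$. The words $E_0$ and $E_c$ have $k$ new letters each, and the other $E_j$ have $2v+1$. Call $(j,i,b)$ *single* if it is present and $(j,i,1-b)$ is absent. We permit three kinds of deletion.

1. Delete $(j,i,b)$ if $(j,i,1-b)$ is present.
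2. Delete a single $(j,i,b)$ if $(j+1,i,b)$ is single, or if $j=c$.
3. Delete $d_j$ if some $(j,i,b)$ is single and $a_i=b$ satisfies clause $j$.

In any subsequence of $W$, the $k$ letters on either side of a letter determine whether one of these rules permits its deletion.

Call a subsequence of $W$ containing $W'$ *orderly* if, for some $i$, all letters $(j,i',b)$ with $i'<i$ are absent and all those with $i'>i$ are present. A factor of length $2k+1$ meets only $O(1)$ of the words $Z_j$. In an orderly word, such a factor is therefore determined by $i$, its first letter, and $O(1)$ bits. So we can list these factors in polynomial time.

Take the instruction deleting the middle letter of such a factor whenever a rule permits it. Instructions for rule 2 with $j=c$ and $i\le n$ go into $I_{i,b}$, and all others into $I_*$.

($\Rightarrow$) Suppose that $\beta$ succeeds. Let $b_{j,i}$ be the bit of the letter deleted last among $(j,i,0)$ and $(j,i,1)$. By rule 2, $b_{j,i}$ is independent of $j$ and equals $\beta_i$ for $i\le n$. By rule 3, this assignment satisfies every clause.

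($\Leftarrow$) Given a satisfying extension, treat $i=1,\dots,v$ in turn. Use rule 1 to leave the correct bit of $a_i$ in every $Z_j$. Apply rule 3 wherever possible, and then rule 2 from left to right. Every intermediate word is orderly, so the required instructions are available. The computation ends with $W'$. □

## 6. Conclusion

For both models, the consistency problem becomes NP-hard at width $k+2$. It is NP-complete from there up to, but not including, $\theta_X(k)$, and $\mathcal C$-complete from $\theta_X(k)$ on. With variable parameters it is $\Sigma_2^p$-complete. For fixed parameters, the final consistency check in the learning algorithm of [3] can always be done in time $n^{O(\log n)}$. From $\theta_X(k)$ on, checking an arbitrary automaton in polynomial time is possible only if $\mathcal A\subseteq\mathrm P$.

The completeness results are unconditional. The separations in Corollary 3.1 are conditional, and proving them outright would separate P from NP. Our reductions use growing alphabets, as they must for fixed $k$ and $l$ unless $\mathrm P=\mathrm{NP}$. We leave open whether Theorem 3.3 holds over a fixed alphabet, and how the thresholds change for the $\Delta$-clearing automata of [5].

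## References

[1] E. Allender, S. Chen, T. Lou, P. A. Papakonstantinou, and B. Tang. Width-parametrized SAT: time–space tradeoffs. *Theory of Computing*, 10(12):297–339, 2014.

[2] G. Buntrock and K. Loryś. On growing context-sensitive languages. In *ICALP*, LNCS 623, pages 77–88, 1992.

[3] P. Černo. Clearing restarting automata and grammatical inference. Technical report, Charles University, Prague. Conference version in *ICGI*, PMLR 21:54–68, 2012. Section and theorem numbers refer to the report.

[4] P. Černo. *Restricted Restarting Automata*. PhD thesis, Charles University, Prague, 2015.

[5] P. Černo and F. Mráz. Clearing restarting automata. *Fundamenta Informaticae*, 104(1):17–54, 2010.

[6] S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *Journal of the ACM*, 18:4–18, 1971.

[7] E. Dahlhaus and M. Warmuth. Membership for growing context-sensitive grammars is polynomial. *Journal of Computer and System Sciences*, 33:456–472, 1986.

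[8] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[9] P. Jančar, F. Mráz, M. Plátek, and J. Vogel. Restarting automata. In *FCT*, LNCS 965, pages 283–292, 1995.

[10] K.-I. Ko and W.-G. Tzeng. Three $\Sigma_2^p$-complete problems in computational learning theory. *Computational Complexity*, 1:269–310, 1991.

[11] D. Kozen. Lower bounds for natural proof systems. In *FOCS*, pages 254–266, 1977.

[12] F. Mráz and F. Otto. Lambda-confluence is undecidable for clearing restarting automata. In *CIAA*, pages 256–267, 2013.

[13] T. Murata. Petri nets: properties, analysis and applications. *Proceedings of the IEEE*, 77(4):541–580, 1989.

[14] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.

[15] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.

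[16] J. Swernofsky and M. Wehar. On the complexity of intersecting regular, context-free, and tree languages. In *ICALP*, 2015.

[17] V. Vorel. Two results on discontinuous input processing. arXiv:1511.08642, 2015.
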